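# A Depth-Independent Fully Polynomial Time Approximation Scheme for Dynamic Programs with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical $O(nm/\epsilon)$ approximation schemes for the 0-1 Multiple-Choice Knapsack Problem pay the factor $m$ because rounding errors accumulate over $m$ stages. The standard schemes for other dynamic programs with a knapsack constraint pay for their depth in the same way. We show that this loss can be avoided. Consider any acyclic dynamic program with $S$ additive rules, each of which combines at most two subproblems and has a nonnegative integer profit and weight. We give a deterministic scheme that meets the capacity exactly and maximizes or minimizes the profit within a factor $1+\epsilon$. It takes $\tilde O(S/\epsilon^2)$ time, whatever the depth, plus near-linear time in the size of the solution written down. The hidden factors are polylogarithmic in $S$, $1/\epsilon$, the capacity and an upper bound on the optimum. For minimization, the same time suffices to approximate the optimal value of programs with cycles.

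**Keywords:** Approximation Algorithm, FPTAS, Dynamic Programming, Multiple-choice Knapsack.

## 1 Introduction

Many dynamic programs choose one of several ways to split a problem and then add up the values of the parts. We study such programs with a knapsack constraint, in the hypergraph model of [20].

A *program* has a set of *nodes*, one of which is the *root*, and $S$ *rules*. A rule $\rho$ has a *head* node, a list of zero, one or two *tail* nodes, a profit $p_\rho$ and a weight $w_\rho$. Profits and weights are nonnegative integers. Longer lists of tails can be split using auxiliary nodes.

A *solution* of a node $v$ consists of a rule with head $v$ and a solution of each of its tails. It is thus a finite tree $A$ of rules. We write $|A|$ for its size, and $p(A)$ and $w(A)$ for its total profit and weight, counted with multiplicity. The program is *acyclic* if its nodes can be ordered so that every tail precedes its head. Its *depth* $D$ is the largest height of a solution. Given an integer capacity $c\ge0$, the *Budgeted Dynamic Programming problem* (BDP) is:

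$$\text{maximize (or minimize)}\quad p(A)$$

$$\text{subject to}\quad w(A)\le c,\qquad A \text{ is a solution of the root.}$$

The 0-1 Multiple-Choice Knapsack Problem (0-1 MCKP), with $n$ items in $m$ classes, is the case of a chain $v_0,\dots,v_m$. Each item of class $i$, and the option of skipping that class, is a rule with head $v_i$ and tail $v_{i-1}$. Other cases are budgeted paths, hyperpaths and parse trees, and knapsack problems whose admissible sets are described by a decomposable circuit.

Lawler [17] approximated the 0-1 MCKP in $O(n\log n+nm/\epsilon)$ time. Bansal and Venkaiah [5] removed the first term by means of the continuous relaxation. The remaining term is the size of the program, times its depth, divided by $\epsilon$. General methods for turning a dynamic program into an approximation scheme, such as those of [13, 24], also divide the allowed error among the stages. For the BDP, rounding to powers of $1+\Theta(\epsilon/D)$ at every node gives $\tilde O(SD^2/\epsilon^2)$ time.

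The dependence on depth has been removed for particular programs.

- For knapsack, the classes can be merged along a balanced tree [7]. This gives $\tilde O(n+m/\epsilon^2)$ time for the minimum-cost multiple-choice problem [6]. The 0-1 Knapsack problem has still faster schemes [8, 19].
- For restricted shortest paths, the bounds of [12, 18] were improved in [3] for bicriteria approximation. Ashvinkumar [2] has recently given a deterministic near-linear time approximation algorithm in directed graphs. That is the closest earlier work.

A general program both branches and shares subproblems. It is not a path problem, and the known way to balance it [23] raises its size to a higher power. The rounding method of [4] applies to general programs, but it is aimed at many constraints, which it satisfies only approximately.

This leaves the question whether every program has an approximation scheme whose time is nearly linear in its size. We prove that every acyclic program does. Let $U\ge1$ be a given upper bound on the optimal value, and put

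$$L=\lceil\log_2U\rceil+1,\qquad \Lambda=\lceil\log_2(c+1)\rceil+6 .$$

Our scheme is deterministic, never exceeds the capacity, and takes

$$O\!\left(S\,\epsilon^{-2}L^3\Lambda^2\log^2(L\Lambda/\epsilon)\right)$$

arithmetic operations, plus $O(|A|)$ to write down the solution $A$. Up to logarithmic factors, this is the time of the textbook *exact* algorithm on instances whose optimum is only $1/\epsilon$.

The scheme is not strongly polynomial. We claim no improvement for the 0-1 MCKP itself or for paths. The new statement is that the bound holds for all programs.

The proof has two parts. First, we solve a multiple-choice knapsack problem whose classes lie on the arcs of a network. Its table is interpolated instead of rounded, and an item of scaled profit $q$ is handled on a grid of spacing about $\sqrt q$. Second, we reduce any program to $L$ such network problems by following the more profitable child of every rule.

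Several ingredients are classical. Reading interpolation weights as transition probabilities is standard in numerical control [16]. Dyer [10] used random rounding to save a square root in counting knapsack solutions. Our backtracking uses pessimistic estimators [21]. The reduction to a sequence of path problems resembles the linearization in [11].

Section 2 develops the scheme. Section 3 summarizes it, proves its guarantee, and treats covering constraints and cycles. Section 4 concludes.

### 1.1 Terminology for Approximation Algorithms

We write $P^*$ for the optimal value. Two nonnegative numbers $a,b$ *agree within a factor* $\alpha\ge1$ if $a/\alpha\le b\le\alpha a$. This relation is symmetric, is preserved by addition, and composes by multiplying the factors.

A *fully polynomial time approximation scheme* (FPTAS) returns a feasible solution whose profit agrees with $P^*$ within a factor $1+\epsilon$, in time polynomial in the input length and $1/\epsilon$. We take $1/\epsilon$ to be a positive integer.

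Rules with profit above $U$ or weight above $c$ are deleted at the outset. We count arithmetic operations and comparisons on integers of $O(L+\Lambda+\log(S/\epsilon))$ bits. The notation $\tilde O$ hides polynomials in this length, so bounds stated with it also hold for bit operations.

## 2 A Fast FPTAS for the BDP

We first solve the network problem and then show how a program gives rise to networks.

### 2.1 The Multiple-Choice Knapsack Problem on a Network

We are given an acyclic directed graph with a sink $t$ and $m$ arcs. Parallel arcs are allowed, and isolated nodes are ignored. Each arc $e$ carries a class $N_e$ of items. There are $n$ items in all, and at most $\nu$ in any class. Item $i$ has a rational profit $p_i\in[0,B]$ and an integer weight $w_i\in[0,c]$.

A *route* from $v$ is a path from $v$ to $t$ together with one item from the class of each of its arcs. Its profit and weight are the sums over these items. Given $0<\eta\le1$, we want to approximate the profit of every route of profit at most $B$ to within $\eta B$, with no increase in weight.

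Let $H=m$, so that a route has at most $H$ arcs. Let $K$ be the least power of two with $K\ge4\Lambda/\eta$, and put

$$J=2K^2,\qquad \Delta=K\Lambda,\qquad \sigma=16H,\qquad M=\sigma(c+1).$$

Note that $K\ge32$, $\Delta\le K^2/4$ and $\exp(\Lambda)\ge64(c+1)$.

### 2.2 Scaling of Profits

Replace $p_i$ by $q_i=K^2p_i/B$, without rounding. The *resolution* of item $i$ is $r=1$ if $q_i<4$. Otherwise it is the power of two $r\ge2$ with $r^2\le q_i<4r^2$. In both cases $r\le K$. Let $N_{e,r}$ be the set of items of $N_e$ with resolution $r$.

For a real $z$, let $\langle z\rangle_r$ be the random variable with mean $z$ whose possible values are $r\lfloor z/r\rfloor$ and $r\lceil z/r\rceil$. Its *error* $\langle z\rangle_r-z$ has mean zero, absolute value less than $r$, and variance at most $r^2/4$. The expectation $\mathbb E f(\langle z\rangle_r)$ is a linear interpolation of two values of $f$. The algorithm computes such expectations exactly and makes no random choices.

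We keep an integer counter $j$ for the scaled profit that remains to be collected. A *step* with an item $i$ of resolution $r$ changes $j$ into $j'$ by two roundings:

$$k=\langle j\rangle_r,\qquad j'=\langle k-q_i\rangle_r .$$

If their errors are $\xi_1$ and $\xi_2$, then $j'=j-q_i+\xi_1+\xi_2$.

**Lemma 2.2.1** *A step has the following properties.*

1. *In every outcome $j'\le j$, and $j'<j$ if $q_i\ge1$.*
2. *In every outcome $\xi_1^2+\xi_2^2\le2q_i+(j-j')$.*
3. *For either sign, $\mathbb E\exp(\pm(\xi_1+\xi_2)/K)\le\exp(q_i/K^2)$.*

*Proof:* Suppose $r\ge2$. Then $k<j+r$ and $q_i\ge r$, so $j'\le k-r<j$. Both squared errors are at most $r^2\le q_i$. Both variances, conditioned on what came before, are at most $q_i/4$.

Suppose $r=1$. Then $k=j$, $\xi_1=0$ and $j'\le\lceil j-q_i\rceil$, which gives property 1. Also $\xi_2=q_i-(j-j')$ and $|\xi_2|<1$, so $\xi_2^2\le|\xi_2|\le q_i+(j-j')$. The variance of $\xi_2$ is $\theta(1-\theta)\le q_i$, where $\theta$ is the fractional part of $q_i$.

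It remains to prove property 3. We have $\exp(z)\le1+z+z^2$ for $|z|\le1$. Hence an error $\xi$ with mean zero and $|\xi|\le K$ satisfies $\mathbb E\exp(\pm\xi/K)\le\exp(\operatorname{Var}(\xi)/K^2)$. Apply this to $\xi_2$ given $\xi_1$, and then to $\xi_1$. $\square$

### 2.3 An Interpolated Dynamic Programming Algorithm

Rounding every profit at random in advance would not work, because the optimization would prefer the items whose rounding happened to be favorable. In the recurrence below, an item is chosen before its profit is rounded.

Set $F(v,j)=M$ for every node $v$ and every integer $j<0$. At the sink, set $F(t,j)=0$ for $0\le j\le2\Delta$ and $F(t,j)=M$ for $2\Delta<j\le J$.

For an arc $e=(v,v')$, a resolution $r$ with $N_{e,r}\ne\emptyset$, and a multiple $k$ of $r$ in $[0,J]$, define

$$G(e,r,k)=\min_{i\in N_{e,r}}\Big\{\sigma w_i+\big\lceil\mathbb E\,F(v',\langle k-q_i\rangle_r)\big\rceil\Big\}.\tag{1}$$

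For $v\ne t$ and integers $0\le j\le J$, define

$$F(v,j)=\min\Big\{M,\ \min_{e,r}\big\lceil\mathbb E\,G(e,r,\langle j\rangle_r)\big\rceil\Big\},\tag{2}$$

where $e$ ranges over the arcs leaving $v$ and $r$ over the resolutions present in $N_e$. Since $r$ divides $J$, every entry used is defined. We fill the tables in reverse topological order and store a minimizer with each entry.

The output for a node $v$ is a list of pairs. For each $a=0,\dots,K$, let $y$ be the least integer with

$$F(v,\Delta+aK)\le\sigma\left(y+\tfrac12\right).\tag{3}$$

If $y\le c$, put the pair $(x,y)=(aB/K,\,y)$ on the list.

**Lemma 2.3.1** *For every route $R$ from $v$ with $p(R)\le B$ and $w(R)\le c$, the list of $v$ has a pair $(x,y)$ with $y\le w(R)$ and $|x-p(R)|\le\eta B$.*

*Proof:* Let $Q=K^2p(R)/B\le K^2$, $a=\lfloor Q/K\rfloor$ and $j_0=\Delta+aK$. Start the counter at $j_0$ and perform one step for each item of $R$, continuing even if the counter becomes negative. Say that the process *fails* if the final counter is outside $[0,2\Delta]$.

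Let $u$ be a node of $R$, let $R_u$ be the part of $R$ from $u$ onward, and let $h$ be its number of arcs. Let $\pi(u,j)$ be the probability of failure when $R_u$ is started with counter $j$. We claim that for all $j\le J$,

$$F(u,j)\le\sigma w(R_u)+2h+M\pi(u,j).$$

This holds at the sink by definition. It holds for $j<0$ because the counter never increases, so that $\pi(u,j)=1$. Otherwise use the next arc and item of $R$ in (2) and (1). The two ceilings add at most 2, and the claim follows by induction on $h$.

Let $Z$ be the sum of all errors. The final counter is $\Delta+(aK-Q)+Z$, so failure requires $|Z|>K(\Lambda-1)$. Applying Lemma 2.2.1(3) step by step gives $\mathbb E\exp(\pm Z/K)\le\exp(Q/K^2)\le\exp(1)$. By Markov's inequality,

$$\pi(v,j_0)\le2\exp(2-\Lambda)\le\frac1{4(c+1)}.$$

Therefore $F(v,j_0)\le\sigma w(R)+2H+\sigma/4\le\sigma(w(R)+\frac12)$, and (3) gives $y\le w(R)$. Finally, $|aB/K-p(R)|\le B/K\le\eta B$. $\square$

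#### 2.3.1 Complexity Analysis

Fix $e=(v,v')$ and $r$. Divide $N_{e,r}$ into buckets according to $b=\lfloor q_i/r\rfloor$. Since $q_i<4r^2$, there are at most $4r$ buckets. For an item of bucket $b$, put $\theta_i=q_i/r-b$. Its term in (1) is the ceiling of

$$\sigma w_i+(1-\theta_i)F(v',k-br)+\theta_iF(v',k-(b+1)r).$$

For fixed $k$ and $b$, this is an affine function of the point $(\theta_i,w_i)$, increasing in $w_i$. It is therefore minimized at a vertex of the lower convex hull of the bucket. Such hulls also underlie the continuous relaxation of the MCKP [22]. We build each hull once and find the minimizer by binary search.

There are $J/r+1$ values of $k$ and at most $4r$ buckets. So $O(K^2)$ searches fill $G(e,r,\cdot)$, *for every value of $r$*. Its contribution to (2) takes another $O(K^2)$ operations. There are $O(\log K)$ resolutions. Including the construction of the buckets and hulls, the total is

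$$O\big((n+mK^2\log K)\log(\nu K)\big).\tag{4}$$

#### 2.3.2 Constructing the Solution by Backtracking

A table entry is an average over many routes. We have to extract one route that has both the promised weight and the promised profit.

**Lemma 2.3.2** *Given a pair $(x,y)$ on the list of $v$, we can construct a route $R$ from $v$ with $w(R)\le y$ and $|p(R)-x|\le\eta B$, using $O(1)$ operations per arc of $R$.*

*Proof:* Let $x=aB/K$. Start at the entry $F(v,j_0)$, where $j_0=\Delta+aK$, and move as follows.

- At $F(u,j)$ with $u\ne t$, take the stored minimizer $(e,r)$. Choose an outcome $k$ of $\langle j\rangle_r$ and move to $G(e,r,k)$.
- At $G(e,r,k)$ with $e=(u,u')$, append $e$ and the stored item $i$ to the route. Choose an outcome $j'$ of $\langle k-q_i\rangle_r$ and move to $F(u',j')$.

To choose the outcomes, keep two integers $\Psi^+$ and $\Psi^-$, both initially $H$. A rounding with error $\xi$ replaces them by

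$$\Psi^\pm\leftarrow\left\lceil\Psi^\pm\left(1\pm\frac{\xi}{2K}\right)\right\rceil .$$

Define the potential

$$\Phi=\sigma\cdot(\text{weight chosen so far})+(\text{current table entry})+\Psi^++\Psi^-.$$

At each rounding, choose a possible outcome that minimizes the new value of $\Phi$.

*Weight.* Suppose that a move were made with a random outcome. By (1) and (2), the expected sum of the first two terms of $\Phi$ would not increase. Since $\mathbb E\xi=0$, the expectation of each $\Psi^\pm$ would increase by at most 1. So the chosen outcome increases $\Phi$ by at most 2. There are at most $2H$ roundings. By (3), at all times

$$\Phi\le\sigma\left(y+\tfrac12\right)+2H+4H<\sigma(y+1)\le M.\tag{5}$$

All terms of $\Phi$ are nonnegative, so the current entry is always less than $M$. The next move is therefore always defined, and we reach the sink with a counter $j_1\in[0,2\Delta]$. Inequality (5) also gives $w(R)<y+1$. Weights are integers, so $w(R)\le y$.

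*Profit.* Let $Q$ be the scaled profit of $R$. Let $Z$ be the sum of the errors and $V$ the sum of their squares. Then

$$j_1=j_0-Q+Z.\tag{6}$$

The updates of $\Psi^\pm$ round upward, and $\Psi^\pm<M$ by (5). Hence, for both signs,

$$\prod_\xi\left(1\pm\frac{\xi}{2K}\right)\le\frac MH=16(c+1)\le\exp(\Lambda).$$

Take logarithms and use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$. This gives

$$|Z|\le2K\Lambda+\frac V{2K}.$$

Lemma 2.2.1(2) gives $V\le2Q+(j_0-j_1)\le2Q+J$, and (6) gives $Q\le J+|Z|$. So $V\le6K^2+2|Z|$, and

$$|Z|\le2K\Lambda+3K+|Z|/K.$$

As $\Lambda\ge6$ and $K\ge32$, it follows that $|Z|\le3K\Lambda$. By (6) again,

$$|Q-aK|=|\Delta-j_1+Z|\le4K\Lambda .$$

Multiplying by $B/K^2$ gives $|p(R)-x|\le4\Lambda B/K\le\eta B$. $\square$

### 2.4 From Programs to Networks

Suppose that each node $u$ of a program has a list $\mathcal L(u)$ of pairs (profit, weight). The *network of $\mathcal L$* has the nodes of the program and a new sink $t$. Each rule $\rho$ with head $v$ contributes arcs as follows.

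- If $\rho$ has no tail, add an arc $(v,t)$ with the single item $(p_\rho,w_\rho)$.
- If $\rho$ has one tail $u$, add an arc $(v,u)$ with the single item $(p_\rho,w_\rho)$.
- If $\rho$ has tails $u_1,u_2$, add an arc $(v,u_1)$ with the class $\{(p_\rho+x,\,w_\rho+y):(x,y)\in\mathcal L(u_2)\}$. Add a second arc with the roles of $u_1$ and $u_2$ exchanged.

This network has at most $2S$ arcs, and it is acyclic if the program is. Each item remembers the rule and the pair from which it came. A route describes one root-to-leaf path of a solution, with every subtree hanging off that path replaced by a pair.

## 3 Summary and Analysis of the Algorithm

For an acyclic program, the algorithm is as follows.

1. Put $\delta=\epsilon/(2L)$ and $\eta=\delta/32$.
2. For each node $v$, compute by ordinary dynamic programming the least weight $y$ of a solution of profit zero, capping values at $c+1$. Set $\mathcal L_0(v)=\{(0,y)\}$ if $y\le c$, and $\mathcal L_0(v)=\emptyset$ otherwise.
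3. For $\ell=1,\dots,L$, put $B=2^\ell$ and do the following.
   - Build the network of $\mathcal L_{\ell-1}$. Discard items with profit above $B$ or weight above $c$.
   - Run the algorithm of Section 2.3.
   - For each node $v$, form $\mathcal L_\ell(v)$ by adding to $\mathcal L_{\ell-1}(v)$ the output pairs with $x\ge B/16$.
4. Return the lists $\mathcal L_L$. Keep the tables of all rounds for backtracking.

Observe that $(1+\delta)^L\le\exp(\epsilon/2)\le1+\epsilon\le2$.

**Lemma 3.0.1** *For every node $v$ and every $0\le\ell\le L$, the following hold.*

*(a) If $A$ is a solution of $v$ with $p(A)\le2^{\ell-1}$ and $w(A)\le c$, then some $(x,y)\in\mathcal L_\ell(v)$ has $y\le w(A)$, and $x$ agrees with $p(A)$ within a factor $(1+\delta)^\ell$.*

*(b) Given $(x,y)\in\mathcal L_\ell(v)$, we can construct a solution $A$ of $v$ with $w(A)\le y$ whose profit agrees with $x$ within a factor $(1+\delta)^\ell$. This takes $O(|A|)$ operations.*

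*Proof:* We use induction on $\ell$. For $\ell=0$, an integer profit of at most $1/2$ is zero, and both claims follow from step 2.

Let $\ell\ge1$ and $B=2^\ell$. If $x\ge B/16$ and $|P-x|\le\eta B$, then $|P-x|\le\delta x/2$. Since $1-\delta/2\ge1/(1+\delta)$, we conclude that

$$x\ge B/16\ \text{ and }\ |P-x|\le\eta B\quad\Longrightarrow\quad P\text{ and }x\text{ agree within a factor }1+\delta.\tag{7}$$

(a) If $p(A)\le2^{\ell-2}$, use the induction hypothesis. Otherwise $B/4<p(A)\le B/2$. Walk from the top of $A$ to a leaf. At each rule with two tails, enter a subtree of larger profit.

Each subtree left aside has profit at most $p(A)/2\le2^{\ell-2}$ and weight at most $c$. Replace it by the pair that (a) provides in $\mathcal L_{\ell-1}$. This gives a route $R$ with $w(R)\le w(A)$, whose profit agrees with $p(A)$ within a factor $(1+\delta)^{\ell-1}\le2$. In particular $B/8<p(R)\le B$, and no item of $R$ was discarded.

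Lemma 2.3.1 gives an output pair with $y\le w(R)$ and $|x-p(R)|\le\eta B$. As $\eta\le1/64$, we have $x\ge B/16$, so the pair is kept. Now (7) completes the proof of (a).

(b) A pair inherited from $\mathcal L_{\ell-1}(v)$ is covered by induction. For a new pair, Lemma 2.3.2 gives a route $R$ with $w(R)\le y$. By (7), $p(R)$ agrees with $x$ within a factor $1+\delta$.

Replace each pair of $\mathcal L_{\ell-1}$ used by $R$ with the solution that (b) provides for it. Together with the rules along $R$, these form a solution $A$ of $v$. Its weight is at most $w(R)$, and its profit agrees with $p(R)$ within a factor $(1+\delta)^{\ell-1}$.

Each pair records the round in which it was added. Each occurrence of a rule in $A$ is then produced with $O(1)$ operations, either as an arc of a route or from the table of step 2. $\square$

### 3.1 Complexity Analysis of the Algorithm for the BDP

All rounds use the same $K=\Theta(L\Lambda/\epsilon)$. A round adds at most $K+1$ pairs to each list. Every network therefore has $m\le2S$, $\nu=O(LK)$ and $n=O(SLK)$. Since $L\le K$, the bound (4) is $O(SK^2\log^2K)$. There are $L$ rounds.

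In every network, the profits are multiples of $1/K$, so the scaled profits are multiples of $1/B$. Table entries and the numbers $\Psi^\pm$ are integers of size $O(M)$. All arithmetic can thus be done exactly on numbers of the length stated in Section 1.1. With Lemma 3.0.1 for $\ell=L$, this proves the following.

**Theorem 3.1.1** *Given an acyclic program with $S$ rules and the numbers $c$, $U$ and $\epsilon$, the algorithm deterministically computes a list of $O(L^2\Lambda/\epsilon)$ pairs for every node $v$, in*

$$O\!\left(S\,\epsilon^{-2}L^3\Lambda^2\log^2(L\Lambda/\epsilon)\right)$$

*operations. Every pair $(x,y)$ has $y\le c$, and the following hold.*

*(a) For every solution $A$ of $v$ with $p(A)\le U$ and $w(A)\le c$, some pair has $y\le w(A)$, and $x$ agrees with $p(A)$ within a factor $1+\epsilon$.*

*(b) For every pair, a solution $A$ of $v$ with $w(A)\le y$, whose profit agrees with $x$ within a factor $1+\epsilon$, can be constructed in $O(|A|)$ operations.*

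**Theorem 3.1.2** *The BDP on acyclic programs has a deterministic FPTAS, for maximization and for minimization. Given $U\ge P^*$, it runs in $\tilde O(S/\epsilon^2+|A|)$ time, where $A$ is the solution returned.*

*Proof:* Apply Theorem 3.1.1 with $\epsilon/3$. If the list of the root is empty, the instance is infeasible. Otherwise take its pair with the largest $x$ for maximization, or the smallest $x$ for minimization, and construct a solution by (b).

This solution is feasible. By (a) and (b), its profit is within a factor $(1+\epsilon/3)^2\le1+\epsilon$ of $P^*$.

If no $U$ is supplied, use the largest profit of any solution of the root, or 1 if that profit is zero. Ordinary dynamic programming computes this number, and its length is polynomial in the input. If the tree $A$ is exponentially large, expand each pair and each entry of step 2 only once. This outputs $A$ with shared subtrees in polynomial time. $\square$

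### 3.2 Further Observations

**All capacities.** The pairs with $y\le c'$ solve the problem for any capacity $c'\le c$ whose optimum is at most $U$. One run therefore gives an approximate Pareto set that is exact in the weight, in the sense of [14].

**Covering constraints.** In an acyclic program, the weights may have either sign. Delete the nodes without solutions and the rules that use them. Let $\mu(v)$ be the least weight of a solution of $v$, and put

$$w'_\rho=w_\rho+\sum_{u\text{ a tail of }\rho}\mu(u)-\mu(\text{head of }\rho)\ \ge\ 0 .$$

For every solution $A$ of $v$, the sum telescopes to $w'(A)=w(A)-\mu(v)$. So Theorem 3.1.2 applies with capacity $c-\mu(\text{root})$, and the instance is infeasible if this is negative. Negating the weights handles a constraint $w(A)\ge c$. The hidden logarithms now also involve the magnitudes of the $\mu(v)$.

**Knapsack over a circuit.** Suppose that the admissible sets of items are the models of a smooth circuit in decomposable negation normal form [9]. Let it have $S$ wires, mention every item, and contain no constants.

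An OR gate becomes a set of rules with one tail, and an AND gate becomes rules with two tails. A positive literal becomes a rule without tails that carries the profit and weight of its item. A negative literal carries zero profit and weight. By decomposability, a solution uses each gate at most once. A near-optimal admissible set within the capacity is therefore found in $\tilde O(S/\epsilon^2)$ time.

### 3.3 Programs with Cycles

For minimization, the order on the nodes can be dropped. The unconstrained problem is then the one solved by Knuth's generalization of Dijkstra's algorithm [15].

**Theorem 3.3.1** *Consider a feasible minimization instance of the BDP on an arbitrary program, with $U\ge P^*$. A number in $[P^*,(1+\epsilon)P^*]$ can be computed deterministically in $\tilde O(S/\epsilon^2)$ time. A feasible solution of at most that profit can be output, with shared subtrees, in polynomial time.*

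*Proof:* The networks may now have cycles, and routes may repeat nodes. Make three changes to Section 2.

- Let $H$ be the number of pairs $(v,j)$ with $v$ a node and $0\le j\le J$.
- Set $F(t,j)=0$ for all $0\le j\le J$.
- Add the term $F(v,j-1)$ to the minimum in (2).

*Filling the tables.* Proceed in order of increasing $j$, computing each entry of $G$ when it is first needed. By Lemma 2.2.1(1), the only terms for $F(v,j)$ that refer to the same $j$ come from items with $q_i<1$. On an arc $(v,v')$, such a term is

$$\sigma w_i+\big\lceil(1-q_i)F(v',j)+q_iF(v',j-1)\big\rceil .$$

It is at least $F(v',j)$, because $F(v',j)\le F(v',j-1)$.

We can therefore use Dijkstra's method. Initialize each node with the minimum of its other terms. Repeatedly finalize a node of least value and evaluate the above terms on its incoming arcs, with one hull search per arc. Values are finalized in nondecreasing order, so no later term improves a finalized value, and the recurrences hold at the end.

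As the minimizer, store the term that set the final value. It refers only to smaller counters, or to the same counter at a node finalized earlier. The time for a network remains $\tilde O(n+mK^2)$.

*The two lemmas.* The proof of Lemma 2.3.1 uses the recurrences only as upper bounds on the entries. It remains valid for routes that repeat no node.

In Lemma 2.3.2, backtracking may also move from $F(v,j)$ to $F(v,j-1)$, which leaves $\Phi$ unchanged. No pair $(v,j)$ is visited twice, so there are at most $2H$ roundings and (5) holds.

Equation (6) becomes $0\le j_1\le j_0-Q+Z$. The bounds $V\le2Q+J$ and $Q\le J+|Z|$ still hold, so $|Z|\le3K\Lambda$. Hence $Q\le j_0+Z\le aK+4K\Lambda$. We obtain a route of at most $H$ arcs with $w(R)\le y$ and $p(R)\le x+\eta B$.

*The rounds.* Perform step 2 by Knuth's algorithm. Call a solution *irredundant* if no head repeats on a path from its top to a leaf. If a head does repeat, replacing the upper subtree by the lower one increases neither profit nor weight. So some optimal solution is irredundant, and so are all its subtrees.

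The proof of Lemma 3.0.1(a) applies to irredundant solutions, since the route it builds repeats no node. The proof of (b) gives $w(A)\le y$ and the one-sided bound $p(A)\le(1+\delta)^\ell x$.

Run the algorithm with $\epsilon/3$, and let $x$ be the smallest profit on the list of the root. Then

$$P^*\le(1+\epsilon/3)\,x\le(1+\epsilon/3)^2P^*\le(1+\epsilon)P^* .$$

Return $(1+\epsilon/3)x$. To output a solution, backtrack at most once from each of the $\tilde O(S/\epsilon)$ pairs. Each backtracking takes $O(H)$ operations. $\square$

## 4 Conclusion

The factor $m$ in the bound $O(nm/\epsilon)$ is one case of a general dependence on depth. For acyclic additive programs, we have removed that dependence and obtained $\tilde O(S/\epsilon^2)$ time without violating the capacity. The proof reduces every such program to logarithmically many multiple-choice knapsack problems on a network.

Two questions are left open here. The first is whether the dependence on $\log c$ can be removed. Our proof needs it because it uses the integrality of the weights to pass from an average to a single route. The second concerns the exponent of $1/\epsilon$. Subquadratic $(\min,+)$-convolution [1] speeds up both the exact algorithm and the approximation of 0-1 Knapsack [8]. We do not know whether it does the same for the approximation of every program.
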